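# A Short Proof of the Error Bound for Variance-Reduced Hyper-Gradient Push

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced Hyper-Gradient Push (VR-HGP) estimates hyper-gradients over stochastic and directed networks. Terashita & Hara (2022) bounded its error with high probability by expanding the iterates into products of random matrices and splitting the noise over individual edges and data samples. This study gives a short proof that needs neither step. First, we write the error as one triangular linear recursion with a deterministic coefficient matrix. Second, we treat each communication round as a single martingale increment. The proof is self-contained and recovers the original coefficients. It also removes the minibatch term and the dimension factor from the bound, does not require independent edges, and makes the exponentially small remainder explicit.

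## 1 Introduction

In decentralized bilevel optimization, each client needs the gradient of a shared outer-cost with respect to its own hyperparameters. VR-HGP (Terashita & Hara, 2022) estimates this *hyper-gradient* from one-way messages by mixing two recursions with weights $\alpha$ and $\beta$. The main theorem of that paper quantifies how the weights control the error.

Most of the original proof is spent on products of random Jacobians. Four lemmas give closed forms and telescoping expansions of the iterates, and a fifth bounds the resulting coefficients. The noise is then divided into four families of matrices, which a sixth lemma bounds before the matrix Azuma inequality is applied.

We instead propagate the error by the *expected* Jacobians and leave the current iterate inside the noise. The iterate is bounded on every sample path, so no formula for it is needed. The constant of the theorem then comes from the sum of squares of a convolution of two geometric sequences.

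This study makes two contributions:

- We prove the bound for all $\alpha,\beta\in(0,1)$ from one error recursion, using none of the original lemmas. We also include a short proof of the concentration inequality that we use.
- We obtain a stronger conclusion under fewer assumptions from the same argument.

**Notation** $\langle A\rangle_{ij}$ is the $(i,j)$ block of $A$, and $\mathbb 1_{ij}$ is the Kronecker delta. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. Rows of a Jacobian correspond to inputs and columns to outputs. Empty sums are zero. We abbreviate Terashita & Hara (2022) as TH.

## 2 Preliminaries

We recall the setting of TH and keep their numbering of the assumptions.

**Stochastic and directed communication network** There are $n$ clients. The variable $\delta^{(t)}_{i\to j}\in\{0,1\}$ indicates whether $i$ can send to $j$ in round $t$, and $\delta^{(t)}_{i\to i}=1$. From its outgoing edges $\delta_i^{(t)}$, client $i$ determines weights $p_{ij}(\delta_i^{(t)})\ge0$ that sum to one over $j$ and vanish on absent edges. It also draws a minibatch $\zeta_i^{(t)}$. Let $\bar\delta_{i\to j}=\mathbb E[\delta_{i\to j}]$ and $\bar p_{ij}=\mathbb E[p_{ij}(\delta_i)]$.

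**Assumption 5.** The pairs $(\delta^{(t)},\zeta^{(t)})$ are independent copies of $(\delta,\zeta)$, and $\delta$ is independent of $\zeta$.

This is the form in which TH use the assumption (see their Appendix A.4).

**Assumption 6.** $\bar\delta_{i\to j}>0$ if and only if $\bar\delta_{j\to i}>0$.

We define

$$
\gamma_{ij}=\frac{\bar p_{ij}}{\bar\delta_{j\to i}},\qquad \kappa=\sum_{i,j}\gamma_{ij},\qquad S=\sum_{i,j}\gamma_{ij}^2 .
$$

If $\bar\delta_{j\to i}=0$, then $\bar p_{ij}=0$ by Assumption 6, and we set $\gamma_{ij}=0$. Thus $\gamma_{ij}\bar\delta_{j\to i}=\bar p_{ij}$ in all cases.

**Inner iteration** Client $i$ holds a parameter $y_i\in\mathbb R^{d_y}$ and a hyperparameter $\lambda_i\in\mathbb R^{d_\lambda}$. It runs the generalized stochastic gradient push (SGP) iteration

$$
y_i^{(t+1)}=\sum_{j}p_{ji}(\delta_j^{(t)})\,\varphi_j(y_j^{(t)};\lambda_j,\zeta_j^{(t)})+\psi_i(y_i^{(t)};\lambda_i,\zeta_i^{(t)}).
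$$

Let $\Phi(y,\lambda)$ be the expectation of this update map, concatenated over clients, and let $y^*=\Phi(y^*,\lambda)$ be its stationary point. We regard the average outer-cost $\bar F$ as a function of $(y,\lambda)$.

**Assumption 3.** The maps $\varphi_i$, $\psi_i$ and the outer-cost are differentiable in the parameters and hyperparameters.

**Assumption 8.** There are $\eta_A\in(0,1)$ and $\eta_B>0$ such that, for every $i$ and all arguments,

$$
\|\partial_{y_i}\varphi_i\|,\ \|\partial_{y_i}\psi_i\|\le\frac{\eta_A}{2\kappa},\qquad
\|\partial_{\lambda_i}\varphi_i\|,\ \|\partial_{\lambda_i}\psi_i\|\le\frac{\eta_B}{2\kappa}.
$$

TH also assume strongly convex inner-costs (Assumption 1), a strongly connected expected graph (Assumption 2), $\|\partial_y\Phi(y^*,\lambda)\|<1$ (Assumption 4), and independent edges within each round (Assumption 7). The first two connect $y^*$ to their learning problem. Our error analysis uses none of the four.

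## 3 Hyper-Gradient Estimation over Stochastic and Directed Networks

### 3.1 Hyper-Gradient and Its Estimator

**Hyper-gradient** At $(y^*,\lambda)$, let $\bar A=\partial_y\Phi$, $\bar B=\partial_\lambda\Phi$, $c^y=\partial_y\bar F$ and $c^\lambda=\partial_\lambda\bar F$. The bounds in Assumption 8 allow differentiation under the expectation, so

$$
\langle\bar A\rangle_{ij}=\mathbb E\big[\bar p_{ij}\,\partial_{y_i}\varphi_i+\mathbb 1_{ij}\,\partial_{y_i}\psi_i\big],\qquad
\langle\bar B\rangle_{ij}=\mathbb E\big[\bar p_{ij}\,\partial_{\lambda_i}\varphi_i+\mathbb 1_{ij}\,\partial_{\lambda_i}\psi_i\big].
$$

Differentiating the stationarity equation gives $\mathrm d_\lambda y^*=(\mathrm d_\lambda y^*)\bar A+\bar B$.[^1] Hence

$$
\mathrm d_\lambda\bar F=v^*+c^\lambda,\qquad\text{where}\quad v^*=\bar Bw^*,\quad w^*=(I-\bar A)^{-1}c^y. \tag{1}
$$

[^1]: The bounds of Lemma 2 hold with the Jacobians evaluated at any point. Thus $\Phi$ is a contraction in $y$ and Lipschitz in $\lambda$, so $y^*(\lambda)$ exists, is unique and is Lipschitz. The first-order expansion of $\Phi$ at $(y^*,\lambda)$ then shows that $y^*$ is differentiable.

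**VR-HGP** The algorithm samples $\bar B$ in even rounds and $\bar A$ in odd rounds:

$$
\begin{aligned}
\langle B_m\rangle_{ij}&=\gamma_{ij}\,\delta^{(2m)}_{j\to i}\,\partial_{\lambda_i}\varphi_i+\mathbb 1_{ij}\,\partial_{\lambda_i}\psi_i &&\text{at }(y_i^*;\lambda_i,\zeta_i^{(2m)}),\\
\langle A_m\rangle_{ij}&=\gamma_{ij}\,\delta^{(2m+1)}_{j\to i}\,\partial_{y_i}\varphi_i+\mathbb 1_{ij}\,\partial_{y_i}\psi_i &&\text{at }(y_i^*;\lambda_i,\zeta_i^{(2m+1)}).
\end{aligned}
$$

Starting from $v_0=0$ and $u_0=w_0=c^y$, it iterates

$$
\begin{aligned}
v_{m+1}&=\alpha(v_m+B_mu_m)+(1-\alpha)B_mw_m,\\
u_{m+1}&=A_mu_m,\\
w_{m+1}&=\beta(A_mw_m+c^y)+(1-\beta)(w_m+u_{m+1}),
\end{aligned}\tag{2}
$$

and returns $\widehat{\mathrm d_\lambda\bar F}=v_M+c^\lambda$. Client $i$ computes the $i$-th block of each vector.

### 3.2 Error Bound

Let $\rho=1-\beta+\beta\eta_A$ and $q=\max\{\alpha,\rho\}$. The coefficients of TH are

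$$
\mu_{\alpha,\beta}=\sqrt{8\,\frac{1-\alpha}{1+\alpha}\left(1+\frac{1+\alpha\rho}{1-\alpha\rho}\cdot\frac{\beta^2\eta_A^2}{1-\rho^2}\right)},\qquad
\tau=\frac{\eta_B\|c^y\|}{\kappa(1-\eta_A)}.
$$

**Theorem 1** (Estimation Error of VR-HGP). Let Assumptions 3, 5, 6 and 8 hold, and let $\alpha,\beta,\epsilon\in(0,1)$ and $M\ge1$. With probability at least $1-\epsilon$,

$$
\big\|\widehat{\mathrm d_\lambda\bar F}-\mathrm d_\lambda\bar F\big\|
\le\mu_{\alpha,\beta}\,\tau\sqrt{S\log\frac2\epsilon}+\tau\sqrt S\binom{M+2}{2}q^M. \tag{3}
$$

In particular, if every minibatch has size $b$, then with the same probability

$$
\big\|\widehat{\mathrm d_\lambda\bar F}-\mathrm d_\lambda\bar F\big\|
\le\mu_{\alpha,\beta}\,\tau\sqrt{\Bigg(\sum_{i,j}\frac{\bar p_{ji}^2}{\bar\delta_{i\to j}^2}+\frac{4n}{b}\Bigg)\log\frac{n(d_y+d_\lambda)}{\epsilon}}+e^{-O(M)}, \tag{4}
$$

where, following TH, $e^{-O(M)}$ stands for a term that decays exponentially in $M$.

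Eq. (4) is Theorem 1 of TH. It follows from Eq. (3) because the sum in it equals $S$, $n(d_y+d_\lambda)\ge2$ and $q<1$. Both inequalities bound the concatenated error, and hence the error of every client. Appendix A proves Eq. (3).

**Scope** Assumption 8 is restrictive. In the two concrete SGP variants of TH (their Eqs. (4a) and (4b)), $\varphi_i$ copies the push-sum weight, so $\|\partial_{y_i}\varphi_i\|\ge1$ and the assumption fails. We inherit this limitation from the original statement and make no use of it. Like the original proof, ours treats general maps $\varphi_i$ and $\psi_i$.

## 4 Related Work

**Error analysis of VR-HGP** The algorithm, Eq. (4) and the use of martingale concentration to prove it are due to TH. Their Appendix C is the only earlier proof known to us. A later version of their preprint (Terashita & Hara, 2023) bounds a different estimator, built on Push-Sum averaging.

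In TH, the noise of one round is multiplied by random Jacobians from later rounds. This leads to the product expansions of their Lemmas 2–6 and to a martingale in reversed time. In our Eq. (7), those multipliers are deterministic and the martingale runs forward. Our Lemma 2 bounds a whole round at once, which replaces their edge-wise and sample-wise splitting and their Lemma 7. This is why Assumption 7 and the term $4n/b$ disappear.

**Linear stochastic approximation** Unrolling the mean dynamics and treating the rest as martingale noise is a classical method (Polyak & Juditsky, 1992). Dalal et al. (2018) and Borkar & Pattathil (2018) combine it with concentration inequalities for two coupled recursions. Durmus et al. (2022) use both random products and noise evaluated at the current iterate. What is specific to VR-HGP is that its mean dynamics are triangular, $w_m$ is bounded without projection, and $u_m$ contributes only to the remainder.

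**Stochastic hyper-gradient estimation** Grazzi et al. (2021) prove mean-square bounds for hyper-gradients computed by stochastic fixed-point iterations. Gong et al. (2024) control a momentum-averaged hyper-gradient with a Hilbert-space martingale inequality. Luo et al. (2026) give dimension-free bounds for a family of recursive estimators that includes momentum. These results concern estimators other than Eq. (2).

**Concentration of vector martingales** Lemma 4 is the Euclidean, fixed-time case of Pinelis (1994, Theorem 3.5). The proof below combines his hyperbolic-cosine potential with the chord argument of Hoeffding (1963). We claim no novelty for it, nor for Eq. (8), which is the variance formula of a second-order autoregression.

## 5 Conclusion

This study derived the error bound of VR-HGP from one triangular recursion and one application of a vector Hoeffding inequality. The argument keeps the coefficients $\mu_{\alpha,\beta}$ and $\tau$, removes the dependence on the batch size and parameter dimensions, and allows arbitrary dependence among the edges of a round.

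## A Estimation Error of the Hyper-Gradient

Throughout, we set

$$
\theta=\frac{\sqrt S}{\kappa},\qquad R=\frac{\|c^y\|}{1-\eta_A},\qquad L=\theta\eta_BR=\tau\sqrt S .
$$

Since the $\gamma_{ij}$ are nonnegative, $\theta\le1$.

### A.1 Preliminary Lemmas

**Lemma 2** (Bounds on the Jacobians). We have $\mathbb E[A_m]=\bar A$, $\mathbb E[B_m]=\bar B$, and

$$
\|A_m\|,\ \|\bar A\|\le\theta\eta_A,\qquad \|B_m\|,\ \|\bar B\|\le\theta\eta_B .
$$

*Proof.* The means follow from $\gamma_{ij}\bar\delta_{j\to i}=\bar p_{ij}$ and the independence of $\delta$ and $\zeta$. For the norms, write

$$
A_m=\operatorname{diag}(\partial_{y_i}\varphi_i)\,(Q\otimes I_{d_y})+\operatorname{diag}(\partial_{y_i}\psi_i),\qquad Q_{ij}=\gamma_{ij}\,\delta^{(2m+1)}_{j\to i}.
$$

The Frobenius norm of $Q$ is at most $\sqrt S$, so $\|Q\|\le\sqrt S$. Also $\sqrt S\ge1$, because $n=\sum_{i,j}\bar p_{ij}\le\kappa\le n\sqrt S$, the last step by Cauchy–Schwarz. Assumption 8 now gives

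$$
\|A_m\|\le\frac{\eta_A}{2\kappa}\big(\sqrt S+1\big)\le\theta\eta_A .
$$

The same argument bounds $B_m$, and Jensen's inequality bounds the means. $\square$

**Lemma 3** (Bounds on the Iterates). For every $m$, $\|u_m\|\le\eta_A^m\|c^y\|$ and $\|w_m\|\le R$. Also $\|w^*\|\le R$.

*Proof.* The bounds on $u_m$ and $w^*$ follow from $\|A_m\|,\|\bar A\|\le\eta_A$. Suppose that $\|w_m\|\le(1+\eta_A+\dots+\eta_A^m)\|c^y\|$, as holds for $m=0$. Then both $A_mw_m+c^y$ and $w_m+u_{m+1}$ have norm at most $(1+\eta_A+\dots+\eta_A^{m+1})\|c^y\|$. So does their convex combination $w_{m+1}$. $\square$

**Lemma 4** (Vector Hoeffding Inequality; Pinelis, 1994). Let $(X_t)$ be a finite martingale difference sequence in a Euclidean space. Suppose that $\|X_t\|\le a_t$ for constants with $\sum_ta_t^2\le\sigma^2$. Then $\|\sum_tX_t\|\le\sigma\sqrt{2\log(2/\epsilon)}$ with probability at least $1-\epsilon$.

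*Proof.* Fix a vector $x$, and let $X$ have mean zero and $\|X\|\le a$. The variable $Z=\|x\|^2+2x^\top X+a^2$ is at least $\|x+X\|^2$. It lies in $[(\|x\|-a)^2,(\|x\|+a)^2]$, and its mean is the midpoint of this interval. The function $\cosh\sqrt z=\sum_k z^k/(2k)!$ is increasing and convex for $z\ge0$. Bounding it by its chord gives

$$
\mathbb E\cosh\|x+X\|\le\frac{\cosh(\|x\|-a)+\cosh(\|x\|+a)}2=\cosh\|x\|\cosh a\le e^{a^2/2}\cosh\|x\| .
$$

Applying this conditionally to each $sX_t$, for $s>0$, yields $\mathbb E\cosh(s\|\sum_tX_t\|)\le e^{s^2\sigma^2/2}$. By Markov's inequality, $\Pr(\|\sum_tX_t\|>r)\le2e^{s^2\sigma^2/2-sr}$. The case $\sigma=0$ is trivial. Otherwise take $r=\sigma\sqrt{2\log(2/\epsilon)}$ and $s=r/\sigma^2$. $\square$

### A.2 Decomposition of the Error

By Eq. (1), the estimation error is $v_M-v^*$. Let $G=(1-\beta)I+\beta\bar A$, so that $\|G\|\le\rho$. Substituting $v^*=\bar Bw^*$ and $c^y=w^*-\bar Aw^*$ into Eq. (2) gives

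$$
\begin{bmatrix}v_{m+1}-v^*\\ w_{m+1}-w^*\end{bmatrix}
=\begin{bmatrix}\alpha I&(1-\alpha)\bar B\\ 0&G\end{bmatrix}
\begin{bmatrix}v_m-v^*\\ w_m-w^*\end{bmatrix}
+\begin{bmatrix}(1-\alpha)(B_m-\bar B)w_m\\ \beta(A_m-\bar A)w_m\end{bmatrix}
+\begin{bmatrix}\alpha B_mu_m\\ (1-\beta)u_{m+1}\end{bmatrix}. \tag{5}
$$

The $k$-th power of the triangular matrix has first block row $[\alpha^kI\ \ K_k]$, where, summing over $i,j\ge0$,

$$
K_k=(1-\alpha)\bar B\sum_{i+j=k-1}\alpha^iG^j,\qquad
\|K_k\|\le(1-\alpha)\,\theta\eta_B\,h_k,\qquad
h_k:=\sum_{i+j=k-1}\alpha^i\rho^j. \tag{6}
$$

The initial errors are $v_0-v^*=-v^*$ and $w_0-w^*=-\bar Aw^*$. We unroll Eq. (5) and read off its first row. With $k=M-1-m$,

$$
v_M-v^*=\sum_{m=0}^{M-1}\Big(\underbrace{(1-\alpha)\alpha^k(B_m-\bar B)w_m}_{X_{2m}}+\underbrace{\beta K_k(A_m-\bar A)w_m}_{X_{2m+1}}\Big)+\Delta, \tag{7}
$$

where

$$
\Delta=-\alpha^Mv^*-K_M\bar Aw^*+\sum_{m=0}^{M-1}\Big(\alpha^{k+1}B_mu_m+(1-\beta)K_ku_{m+1}\Big).
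$$

### A.3 Bound for $\alpha\in(0,1)$ and $\beta\in(0,1)$

*Proof of Theorem 1.* We bound the two parts of Eq. (7).

**Martingale term** The vector $w_m$ is determined by the rounds before $2m$. The matrices $B_m$ and $A_m$ are drawn in rounds $2m$ and $2m+1$, and $K_k$ is deterministic. By Assumption 5 and Lemma 2, $(X_t)$ is therefore a martingale difference sequence with respect to the rounds. Lemmas 2 and 3 and Eq. (6) give

$$
\|X_{2m}\|\le2L(1-\alpha)\,\alpha^k,\qquad \|X_{2m+1}\|\le2L(1-\alpha)\,\beta\eta_Ah_k .
$$

To sum the $h_k^2$, expand the squares and group the terms by $d=i-i'=j'-j$:

$$
\sum_{k\ge0}h_k^2=\sum_{i+j=i'+j'}\alpha^{i+i'}\rho^{j+j'}
=\sum_{d\in\mathbb Z}\frac{\alpha^{|d|}}{1-\alpha^2}\cdot\frac{\rho^{|d|}}{1-\rho^2}
=\frac{1+\alpha\rho}{(1-\alpha\rho)(1-\alpha^2)(1-\rho^2)}. \tag{8}
$$

Hence the squared bounds on the increments sum to at most

$$
\sigma^2:=4L^2(1-\alpha)^2\Big(\frac1{1-\alpha^2}+\beta^2\eta_A^2\sum_{k\ge0}h_k^2\Big)=\frac12\,\mu_{\alpha,\beta}^2L^2 .
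$$

By Lemma 4, $\|\sum_tX_t\|\le\mu_{\alpha,\beta}L\sqrt{\log(2/\epsilon)}$ with probability at least $1-\epsilon$.

**Remainder term** Each of $\alpha$, $\rho$, $\eta_A$ and $1-\beta$ is at most $q$. In particular, $h_k\le kq^{k-1}$ and $\|u_m\|\le q^mR$. The four expressions in $\Delta$ thus have norms at most $Lq^M$, $MLq^M$, $Lq^M$ and $kLq^M$, respectively. On every sample path,

$$
\|\Delta\|\le Lq^M\Big(1+M+\sum_{k=0}^{M-1}(1+k)\Big)=L\binom{M+2}{2}q^M .
$$

Adding the two bounds and substituting $L=\tau\sqrt S$ proves Eq. (3). $\square$
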